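\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\elltil}{\widetilde{\ell}}
\newcommand{\Ltil}{\widetilde{L}}
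\newcommand{\thetatil}{\widetilde{\theta}}
\newcommand{\thetabar}{\overline{\theta}}
\newcommand{\bracknum}{\mathcal{N}_{\cM,[]}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\reg}{Reg}

\title{A Short Proof of the Regret Bound for Lazy\\
Follow-the-Perturbed-Leader in Smoothed Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing the adversary makes online learning with discontinuous losses
tractable for a learner who can solve offline problems. Block, Rakhlin, and
Simchowitz showed that lazy Follow-the-Perturbed-Leader with exponential noise
has low regret whenever the losses are H\"older in expectation and have small
generalized bracketing numbers. Their proof controls the distance between
consecutive leaders through two monotonicity lemmas, Freedman's inequality, and
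a self-bounding argument. We give a self-contained proof, about a page long,
that uses none of these and never compares consecutive leaders. It bounds the
regret of an epoch by one exponential moment and one second difference of the
optimal perturbed value. The resulting inequality is explicit, holds for every
epoch length and noise scale, and extends to Gaussian and uniform noise.
\end{abstract}

\tableofcontents

\section{Introduction}

Against a worst-case adversary, even one-dimensional thresholds cannot be
learned online, and an offline optimization oracle does not in general make
online learning efficient \citep{HK16}. The smoothed model of \citet{RST11}
avoids these obstacles by requiring the adversary to randomize. General
oracle-efficient guarantees in that model are polynomial in the inverse
smoothness parameter \citep{BDGR22,HHSY22}, however, and in applications this
quantity is often exponential in the dimension.

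\citet{BRS23}, henceforth BRS, removed the exponential dependence for piecewise
continuous losses. Their main theorem (Theorem~1 there) concerns
Follow-the-Perturbed-Leader (FTPL) with a linear, exponentially distributed
perturbation, updated once per epoch. If the losses are $\beta$-H\"older in
expectation and the generalized bracketing numbers are small, then
$\widetilde{\cO}(\epsilon^{-2/\beta})$ oracle calls give average regret
$\epsilon$. Their regret bounds for affine boundaries, polynomial boundaries,
and planning all follow by verifying the hypotheses of this theorem.

The proof in BRS is organized around two consecutive leaders. An induction
reduces regret to the difference between their losses, and Freedman's
inequality, applied twice, bounds this difference by the distance between them.
Two monotonicity lemmas, which compare four minimizers, then combine with the
memoryless property to bound the distance by the loss difference again. Finally,
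the resulting circular inequality is solved.

We show that the second leader, and with it the circularity, can be avoided.
Before an epoch begins, each parameter trails the current leader by some gap in
the perturbed objective. The regret charged to the epoch is the largest amount
by which a parameter more than makes up its gap. It therefore suffices to know
that nearby parameters gain little and that distant parameters start far behind.
The first fact concerns only the adversary, the second only the noise, and each
takes a few lines. Specifically:
\begin{itemize}
\item In Section~\ref{sec:brackets}, we write the regret of an epoch as a single
supremum. Proposition~\ref{prop:gain} bounds how much a parameter can gain on
the leader, using only that $e^x\le1+2x$ on $[0,1]$.
\item In Proposition~\ref{prop:gap}, we show that a random linear perturbation
of an arbitrary bounded function makes the gaps grow with distance. The quantity
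to be controlled is at most an average of second differences of the optimal
value.
\item In Theorem~\ref{thm:main}, we add the two estimates. The theorem of BRS
follows by substitution (Corollary~\ref{cor:brs}), and
Corollary~\ref{cor:ext} covers approximate oracles and other noise
distributions.
\end{itemize}
Section~\ref{sec:setting} fixes the setting. One hypothesis is misprinted in
BRS, and Remark~\ref{rem:reading} records the form that both their proof and
ours use. The complete proof occupies
Appendices~\ref{app:gain}--\ref{app:main} and invokes no earlier result.
Appendix~\ref{app:related} discusses related work and the origins of the ideas.

\section{Setting and Notation}\label{sec:setting}

Let $\Theta\subset\rr^d$ have $\ell_1$ diameter at most $D\in(0,\infty)$, let
$\ell:\Theta\times\cZ\to[0,1]$ be a loss, and let $\cM$ be a class of
distributions on the context space $\cZ$. In round $t\le T$ the learner plays a
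parameter and the adversary draws a context $z_t\sim p_t\in\cM$.

Given an integer $1\le n\le T$, split the rounds into $m=\lceil T/n\rceil$
consecutive epochs $\cI_1,\dots,\cI_m$ of length $n$, the last possibly shorter.
Put
\[
\elltil_\tau(\theta)=\sum_{t\in\cI_\tau}\ell(\theta,z_t),\qquad
\Ltil_\tau=\elltil_1+\dots+\elltil_\tau,\qquad \Ltil_0=0.
\]
The learner runs Algorithm~\ref{alg:ftpl}, and its regret is
$\reg_T=\sum_{\tau=1}^m\elltil_\tau(\thetatil_\tau)-\inf_\theta\Ltil_m(\theta)$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State \textbf{Input} epoch length $n$, noise scale $\eta>0$
\For{$\tau=1,\dots,m$}
\State \textbf{Draw} a fresh $\xi_\tau\in\rr^d$ with independent
$\mathrm{Exp}(1)$ coordinates, and set $\bv_\tau=\eta\xi_\tau$
\State \textbf{Query} the oracle for a minimizer $\thetatil_\tau$ of
$\Ltil_{\tau-1}(\theta)-\inprod{\bv_\tau}{\theta}$ over $\Theta$
\State \textbf{Play} $\thetatil_\tau$ throughout $\cI_\tau$
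\EndFor
\end{algorithmic}
\caption{Lazy FTPL (Algorithm 2 of BRS)}\label{alg:ftpl}
\end{algorithm}

For $t\in\cI_\tau$, the distribution $p_t$ may depend on all earlier contexts
and on $\xi_1,\dots,\xi_{\tau-1}$, but not on the current noise $\xi_\tau$. In
particular, $\xi_\tau$ is independent of $(\Ltil_{\tau-1},\Ltil_\tau)$.
Regularity of the loss is expressed through a family of pseudo-metrics
$\rho(\cdot,\cdot,z)$ on $\Theta$.

\begin{assumption}\label{ass:rho}
There are $\alpha>0$ and $0<\beta\le1$ such that, for all
$\theta,\theta'\in\Theta$,
\begin{align}
\ell(\theta,z)-\ell(\theta',z)&\le\rho(\theta,\theta',z)
\quad\text{for every }z\in\cZ,\label{eq:dom}\\
\sup_{\nu\in\cM}\ee_{z\sim\nu}[\rho(\theta,\theta',z)]
&\le\alpha\norm{\theta-\theta'}_1^\beta.\label{eq:iso}
\end{align}
\end{assumption}

BRS call \eqref{eq:iso} the pseudo-isometry property. They measure the size of
$\Theta$ as follows.

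\begin{definition}\label{def:bracket}
A \emph{generalized $\delta$-bracket} is a cover of $\Theta$ by nonempty subsets
$\cB_j$, together with points $\theta_j\in\Theta$, such that
$\ee_{z\sim\nu}[\sup_{\theta\in\cB_j}\rho(\theta,\theta_j,z)]\le\delta$ for all
$j$ and all $\nu\in\cM$. The least number of sets in such a cover is
$\bracknum(\Theta,\rho,\delta)$.
\end{definition}

\begin{remark}\label{rem:reading}
The statement in BRS prints \eqref{eq:dom} with $\sup_\nu\ee_\nu$ on both sides.
Their proof uses the pointwise inequality, and each of their applications
verifies it. With only the averaged inequality the theorem is false
(Example~\ref{ex:mean}). Likewise, BRS let $p_t$ depend on the history, which in
their Proposition~3.1 means the earlier contexts. Our model includes that one.
The history cannot include the action of the current epoch, or the theorem again
fails (Example~\ref{ex:adaptive}).
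\end{remark}

\paragraph{Notation} Suprema over $\theta,\theta'$ range over $\Theta$ unless
indicated otherwise, and $\be_1,\dots,\be_d$ is the standard basis. As in BRS,
suprema and oracle outputs are taken to be measurable. The notation
$\cO(\cdot)$ hides the dependence on $d$ and $D$, as it does in their
Theorem~1, and $\widetilde{\cO}(\cdot)$ also hides polylogarithmic factors.

\section{Perturbed Potentials and Generalized Brackets}\label{sec:brackets}

In this section we isolate the quantity that an epoch contributes to the regret
and bound the part of it that is due to the adversary. Following
\citet{ALST14}, we track the optimal value of the perturbed problem. Define the
potential and the gap by
\begin{equation}\label{eq:potential}
\Phi_\tau(\bv)=\sup_\theta\{\inprod{\bv}{\theta}-\Ltil_\tau(\theta)\},\qquad
G_\tau(\theta)=\Phi_{\tau-1}(\bv_\tau)-\inprod{\bv_\tau}{\theta}
+\Ltil_{\tau-1}(\theta).
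\end{equation}
Thus $G_\tau\ge0$ and $G_\tau(\thetatil_\tau)=0$. Substituting
$\Ltil_\tau=\Ltil_{\tau-1}+\elltil_\tau$ into \eqref{eq:potential} gives the
identity
\begin{equation}\label{eq:identity}
\elltil_\tau(\thetatil_\tau)+\Phi_\tau(\bv_\tau)-\Phi_{\tau-1}(\bv_\tau)
=\sup_\theta\big\{\elltil_\tau(\thetatil_\tau)-\elltil_\tau(\theta)
-G_\tau(\theta)\big\}.
\end{equation}
In expectation, the left sides sum to the regret up to a term of order $\eta$.
The right side weighs what $\theta$ gains on the leader during the epoch against
its initial gap. Our first estimate bounds the gain in terms of distance.

\begin{proposition}\label{prop:gain}
Let Assumption~\ref{ass:rho} hold. Let $z_1,\dots,z_k$, with $k\le n$, be such
that the law of each $z_t$ given its predecessors lies in $\cM$. Then for every
fixed $\thetabar\in\Theta$ and $\delta>0$,
\[
\ee\sup_\theta\Big\{\sum_{t=1}^k\big(\ell(\thetabar,z_t)-\ell(\theta,z_t)\big)
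-2n\alpha\norm{\theta-\thetabar}_1^\beta\Big\}
\le\log\bracknum(\Theta,\rho,\delta)+4n\delta.
\]
\end{proposition}

The proof is in Appendix~\ref{app:gain}. This estimate takes the place of
Proposition~3.1 of BRS. Because the leader is fixed before the epoch and only an
expectation is needed, one exponential moment per bracket suffices.

\section{Exponential Perturbations and Second Differences}\label{sec:noise}

We turn to the gaps. The next proposition says that, after a random linear
perturbation, two distant points are unlikely both to be nearly optimal. It
concerns a single function, which need not be continuous.

\begin{proposition}\label{prop:gap}
Let $L:\Theta\to\rr$ be bounded, and define
$\Phi(\bv)=\sup_\theta\{\inprod{\bv}{\theta}-L(\theta)\}$ and
$G_\bv(\theta)=\Phi(\bv)-\inprod{\bv}{\theta}+L(\theta)$. If $\bv=\eta\xi$,
where $\xi$ has independent $\mathrm{Exp}(1)$ coordinates, then for every
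$\lambda>0$,
\[
\ee\sup_{\theta,\theta'}\big\{\lambda\norm{\theta-\theta'}_1
-G_\bv(\theta)-G_\bv(\theta')\big\}\le\frac{d^2D\lambda^2}{\eta}.
\]
\end{proposition}

The reason is that, if the norm is replaced by a single coordinate, the supremum
\emph{equals} a second difference of $\Phi$. A second difference is the change
in a bounded function under a small shift of $\bv$, and such a shift barely
alters the law of $\bv$. Appendix~\ref{app:gap} gives the details. Inserting the
two propositions into \eqref{eq:identity} yields the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:rho}, for all $1\le n\le T$ and $\eta,\delta>0$,
Algorithm~\ref{alg:ftpl} satisfies
\begin{equation}\label{eq:main}
\ee[\reg_T]\le\eta D\log(ed)+8\delta T
+\frac{2T}{n}\log\bracknum(\Theta,\rho,\delta)
+8T\alpha\left(\frac{2\alpha d^2Dn}{\eta}\right)^{\frac{\beta}{2-\beta}}.
\end{equation}
\end{theorem}

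In the regime $\eta=\Omega(n^2)$, this specializes to the bound of BRS.

\begin{corollary}[Theorem 1 of BRS]\label{cor:brs}
Let Assumption~\ref{ass:rho} hold, let $N\ge2$ be any upper bound on
$\bracknum(\Theta,\rho,1/T)$, and let $c>0$ be a constant. If
$\eta\ge c\alpha^2n^2/\log N$, then
\begin{equation}\label{eq:brs}
\ee[\reg_T]\le\cO\left(\eta+\frac Tn\log N
+T\alpha\left(\frac{\log N}{\eta}\right)^{\frac{\beta}{4-2\beta}}\right),
\end{equation}
where the hidden constant depends only on $c$, $d$, and $D$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}. For fixed $\alpha$, any
condition $\eta=\Omega(n^2)$ implies the one in the corollary. The constant in
BRS is also proportional to $\alpha^2$, although their Appendix~E displays a
different power of the logarithm. Example~\ref{ex:sharp} shows that
$\alpha^2/\log N$ is the correct order.

Suppose that $\alpha$ is fixed and $\log N$ is polylogarithmic in $T$. Taking
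$n=\lceil T^{(2-\beta)/(4-\beta)}\rceil$ and $\eta=n^2$ gives the rates of BRS:
regret $\widetilde{\cO}(T^{(4-2\beta)/(4-\beta)})$ with $\cO(T^{2/(4-\beta)})$
oracle calls, hence $\widetilde{\cO}(\epsilon^{-2/\beta})$ calls for average
regret $\epsilon$. One may instead take $n=\lceil T^{\beta/(2+\beta)}\rceil$ and
$\eta=T^{2/(2+\beta)}$ in \eqref{eq:main}. The oracle complexity is unchanged,
and the regret is $\widetilde{\cO}(T^{2/(2+\beta)})$, which is smaller when
$\beta<1$.

\subsection{Approximate Oracles and Other Perturbations}

In their appendices, BRS allow the oracle an error that depends on the
perturbation, and they ask whether noise without the memoryless property can be
used. Both variants follow from the same argument.

\begin{corollary}\label{cor:ext}
Let Assumption~\ref{ass:rho} hold.
\begin{enumerate}
\item[(a)] Suppose the oracle minimizes only up to an additive error
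$\gamma(\bv_\tau)$, and let $\overline\gamma=\ee[\gamma(\bv_1)]$. Then
\eqref{eq:main} holds with the additional term
\[
T\alpha\min\Big\{D,\;2d\sqrt{D\overline\gamma/\eta}\Big\}^\beta
=\cO\Big(T\alpha\,(\overline\gamma/\eta)^{\frac{\beta}{4-2\beta}}\Big).
\]
\item[(b)] Suppose the coordinates of $\xi_\tau$ are i.i.d.\ and integrable,
with a unimodal density bounded by $1$, for instance standard Gaussian or
uniform on $[0,1]$. Then \eqref{eq:main} holds with $\ee\norm{\xi_1}_\infty$ in
place of $\log(ed)$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:ext}. Part (a) recovers the dependence on the
oracle error stated in Appendix~E of BRS.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2014)]{ALST14}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing. \emph{COLT}, 2014.

\bibitem[Agarwal et~al.(2019)]{AGH19}
N.~Agarwal, A.~Gonen, and E.~Hazan.
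Learning in non-convex games with an optimization oracle. \emph{COLT}, 2019.

\bibitem[Block et~al.(2022)]{BDGR22}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin.
Smoothed online learning is as easy as statistical learning. \emph{COLT}, 2022.

\bibitem[Block et~al.(2023)]{BRS23}
A.~Block, A.~Rakhlin, and M.~Simchowitz.
Oracle-efficient smoothed online learning for piecewise continuous decision
making. arXiv:2302.05430, 2023.

\bibitem[Buzaglo and Hazan(2026)]{BH26}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and adversarial
outputs. arXiv:2609.33760, 2026.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Charikar et~al.(2026)]{CPT26}
M.~Charikar, C.~Pabbaraju, and A.~Tewari.
From non-convex to strongly convex: Curvature-adaptive FTPL for online
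optimization. arXiv:2606.02948, 2026.

\bibitem[Ekeland and Lebourg(1976)]{EL76}
I.~Ekeland and G.~Lebourg.
Generic Fr\'echet-differentiability and perturbed optimization problems in
Banach spaces. \emph{Trans. Amer. Math. Soc.}, 224(2), 1976.

\bibitem[Hazan(2019)]{Haz}
E.~Hazan. \emph{Introduction to Online Convex Optimization}.
arXiv:1909.05207, first posted 2019. We cite the revised version available in
January 2027.

\bibitem[Hazan and Koren(2016)]{HK16}
E.~Hazan and T.~Koren.
The computational power of optimization in online learning. \emph{STOC}, 2016.

\bibitem[Haghtalab et~al.(2022)]{HHSY22}
N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang.
Oracle-efficient online learning for beyond worst-case adversaries.
arXiv:2202.08549, 2022.

\bibitem[Kalai and Vempala(2005)]{KV05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{J. Comput. System Sci.}, 71(3), 2005.

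\bibitem[Rakhlin et~al.(2011)]{RST11}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
Online learning: Stochastic, constrained, and smoothed adversaries.
\emph{NeurIPS}, 2011.

\bibitem[{\v S}mulian(1940)]{Smu40}
V.~L. {\v S}mulian.
Sur la d\'erivabilit\'e de la norme dans l'espace de Banach.
\emph{Dokl. Akad. Nauk SSSR}, 27, 1940.

\bibitem[Suggala and Netrapalli(2020)]{SN20}
A.~S. Suggala and P.~Netrapalli.
Online non-convex learning: Following the perturbed leader is optimal.
\emph{ALT}, 2020.

\bibitem[Voitovych et~al.(2026)]{VBRS26}
S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty.
Oracle-efficient and parameter-free agnostic smoothed online learning.
arXiv:2610.10499, 2026.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

\paragraph{Smoothed Online Learning}
The algorithm, the generalized brackets, the pseudo-isometry property, and the
idea of controlling an epoch uniformly over brackets all belong to BRS. We know
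of no proof of their theorem other than the original. More recently,
\citet{BH26} and \citet{VBRS26} obtained $\sqrt T$-type regret for
classification with i.i.d.\ and smoothed covariates, respectively, by placing
Gaussian weights on past examples. These results concern a different algorithm,
and the latter is polynomial in the inverse smoothness parameter, so they do not
imply Corollary~\ref{cor:brs}.

\paragraph{Follow the Perturbed Leader with Non-Convex Losses}
\citet{AGH19} and \citet{SN20} analyzed exponential perturbations for Lipschitz
losses through monotonicity of the leader. BRS adapt that argument, and
\citet{CPT26} also build on it. From this line we keep the device of shifting
one coordinate of the noise by about $d$ times a Lipschitz constant. Closest in
spirit to our argument is the proof of Theorem~14.2 in \citet{Haz}. It treats
Lipschitz losses fixed in advance, and it too reasons about the optimal
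perturbed value, comparing the addition of a loss with an increase in the
variance of Gaussian noise. That proof works with a pair of leaders.
Proposition~\ref{prop:gap} involves neither a next leader nor a next loss, which
is why it combines with the bracketing estimate by addition.

\paragraph{Potentials and Second Differences}
The potential view of FTPL is developed for linear losses by \citet{ALST14}, and
comparing the noise with its translate goes back at least to \citet{KV05}. The
link between second differences of a supremum of affine functions and the
diameter of its set of near-maximizers is classical in Banach space theory. It
underlies the lemma of \citet{Smu40}; see \citet{EL76} for the connection
between differentiability and perturbed optimization.
Proposition~\ref{prop:gap} is an averaged, quantitative form of this link. The
exponential moment bound for a maximum in Appendix~\ref{app:gain} is a textbook
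technique \citep{CL06}.

\section{Proof of Proposition \ref{prop:gain}}\label{app:gain}

\begin{proof}
We may assume that $N=\bracknum(\Theta,\rho,\delta)$ is finite. Take a
generalized $\delta$-bracket $(\theta_j,\cB_j)_{j\le N}$ and define
\[
f_j(z)=\sup_{\theta'\in\cB_j}|\ell(\thetabar,z)-\ell(\theta',z)|\in[0,1],\qquad
\mu_j=\sup_{\nu\in\cM}\ee_\nu[f_j],\qquad
Y_j=\sum_{t=1}^kf_j(z_t)-2n\mu_j.
\]
Let $\theta\in\cB_j$. By \eqref{eq:dom} and the triangle inequality,
$f_j(z)\le\rho(\thetabar,\theta,z)
+2\sup_{\theta'\in\cB_j}\rho(\theta',\theta_j,z)$. Hence
$\mu_j\le\alpha\norm{\theta-\thetabar}_1^\beta+2\delta$, by \eqref{eq:iso} and
Definition~\ref{def:bracket}. The supremum in the proposition is therefore at
most $\max_jY_j+4n\delta$.

Since $e^x\le1+2x$ on $[0,1]$, we have
$\ee[e^{f_j(z_t)}\mid z_1,\dots,z_{t-1}]\le1+2\mu_j\le e^{2\mu_j}$. Iterating
over the $k\le n$ rounds gives $\ee[e^{Y_j}]\le1$. By Jensen's inequality,
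$\ee[\max_jY_j]\le\log\sum_j\ee[e^{Y_j}]\le\log N$.
\end{proof}

\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}

\begin{proof}
Let $h=d\lambda$. By definition,
$\Phi(\bv\pm h\be_i)-\Phi(\bv)
=\sup_\theta\{\pm h\inprod{\be_i}{\theta}-G_\bv(\theta)\}$.
Adding the two identities and using the symmetry between $\theta$ and $\theta'$,
\[
\Delta_i(\bv):=\Phi(\bv+h\be_i)-2\Phi(\bv)+\Phi(\bv-h\be_i)
=\sup_{\theta,\theta'}\big\{h|\inprod{\be_i}{\theta-\theta'}|
-G_\bv(\theta)-G_\bv(\theta')\big\}.
\]
Averaging over $i$ shows that the supremum in the proposition is at most
$\frac1d\sum_i\Delta_i(\bv)$.

Now $\Delta_i(\bv)=g_i(\bv+h\be_i)-g_i(\bv)$, where
$g_i(\bv)=\Phi(\bv)-\Phi(\bv-h\be_i)$. The function $g_i$ takes values between
$h\inf_\theta\inprod{\be_i}{\theta}$ and $h\sup_\theta\inprod{\be_i}{\theta}$,
an interval of length at most $hD$. The total variation distance between the
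laws of $\bv$ and $\bv+h\be_i$ is $1-e^{-h/\eta}\le h/\eta$. Thus
$\ee[\Delta_i(\bv)]\le hD\cdot h/\eta=d^2D\lambda^2/\eta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $N=\bracknum(\Theta,\rho,\delta)$, and set
\[
r=(2\alpha d^2Dn/\eta)^{1/(2-\beta)},\qquad\lambda=2n\alpha r^{\beta-1},
\qquad\text{so that}\qquad d^2D\lambda^2/\eta=\lambda r=2n\alpha r^\beta.
\]
For every $x\ge0$ we have $2n\alpha x^\beta\le\lambda r+\lambda x$, as one sees
by considering $x\le r$ and $x>r$. So the right side of \eqref{eq:identity} is
at most
\[
\sup_\theta\big\{\elltil_\tau(\thetatil_\tau)-\elltil_\tau(\theta)
-2n\alpha\norm{\theta-\thetatil_\tau}_1^\beta\big\}
\;+\;\lambda r\;+\;
\sup_\theta\big\{\lambda\norm{\theta-\thetatil_\tau}_1-G_\tau(\theta)\big\}.
\]
For the first supremum, condition on the earlier epochs and on $\xi_\tau$, which
fixes $\thetatil_\tau$, and apply Proposition~\ref{prop:gain}. For the second,
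condition on the earlier epochs only and apply Proposition~\ref{prop:gap} with
$L=\Ltil_{\tau-1}$ and $\theta'=\thetatil_\tau$, whose gap is zero. This gives
\begin{equation}\label{eq:epoch}
\ee\big[\elltil_\tau(\thetatil_\tau)+\Phi_\tau(\bv_\tau)
-\Phi_{\tau-1}(\bv_\tau)\big]\le\log N+4n\delta+4n\alpha r^\beta.
\end{equation}

Since $\bv_\tau$ is independent of $(\Ltil_{\tau-1},\Ltil_\tau)$, we may replace
it inside both potentials by a single copy $\bv=\eta\xi$ that is independent of
the whole game. When we sum \eqref{eq:epoch} over $\tau$, the potentials then
telescope to
\[
\Phi_m(\bv)-\Phi_0(\bv)
=\sup_\theta\inf_{\theta'}\big\{\inprod{\bv}{\theta-\theta'}
-\Ltil_m(\theta)\big\}
\ge-\eta D\norm{\xi}_\infty-\inf_\theta\Ltil_m(\theta).
\]
Therefore
$\ee[\reg_T]\le\eta D\,\ee\norm{\xi}_\infty+m(\log N+4n\delta+4n\alpha r^\beta)$.
This implies \eqref{eq:main}, because $m\le2T/n$ and
$\ee\norm{\xi}_\infty\le\int_0^\infty\min\{1,de^{-s}\}\,\mathrm{d}s=\log(ed)$.
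\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:brs}]
Take $\delta=1/T$, so that $8\delta T=8=\cO(\frac Tn\log N)$. The hypothesis
gives $(\alpha n/\eta)^2\le\log N/(c\eta)$, so the last term of \eqref{eq:main}
is at most
\[
8T\alpha\left(\frac{4d^4D^2\log N}{c\,\eta}\right)^{\frac{\beta}{4-2\beta}}.
\qedhere
\]
\end{proof}

Two degenerate cases complete the comparison with BRS. If one bracket suffices
at scale $1/T$, then \eqref{eq:dom} bounds the expected regret of every learner
by $2$. Also, although their proof assumes $\beta\le1$ as we do,
\eqref{eq:brs} remains true for $1<\beta<2$. In that case \eqref{eq:iso} holds
with parameters $(\alpha D^{\beta-1},1)$, and the last term of \eqref{eq:main}
becomes $\cO(T\alpha^2n/\eta)=\cO(\frac Tn\log N)$.

\section{Proof of Corollary \ref{cor:ext}}\label{app:ext}

\begin{proof}
(a) Let $\thetabar_\tau$ be the point that the oracle returns, so that
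$G_\tau(\thetabar_\tau)\le\gamma(\bv_\tau)$. An exact minimizer need not exist,
so fix $\kappa>0$ and choose $\thetatil_\tau$, as a function of
$(\Ltil_{\tau-1},\bv_\tau)$, with $G_\tau(\thetatil_\tau)\le\kappa$. The proof
of Theorem~\ref{thm:main} applies to these points and the realized contexts,
with $\kappa$ added to the right side of \eqref{eq:epoch}.

Both $\thetabar_\tau$ and $\thetatil_\tau$ are fixed before the epoch. By
Assumption~\ref{ass:rho} and Jensen's inequality, their expected losses differ
by at most $\alpha(\ee\norm{\thetabar_\tau-\thetatil_\tau}_1)^\beta$ per round.
The distance is at most $D$, and Proposition~\ref{prop:gap} gives
\[
\ee\norm{\thetabar_\tau-\thetatil_\tau}_1
\le\inf_{\lambda>0}\left\{\frac{\overline\gamma+\kappa}{\lambda}
+\frac{d^2D\lambda}{\eta}\right\}
=2d\sqrt{D(\overline\gamma+\kappa)/\eta}.
\]
Sum over the rounds and let $\kappa\to0$. For the $\cO(\cdot)$ form, use
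$\beta/2\ge\beta/(4-2\beta)$ when $\overline\gamma\le\eta$, and the bound $D$
otherwise.

(b) Apart from the value of $\ee\norm{\xi}_\infty$, the law of the noise entered
only through the total variation bound $h/\eta$ in Appendix~\ref{app:gap}. If
$f\le1$ is a unimodal density, each level set $\{f>y\}$ is an interval, so it
differs from its translate by $s>0$ on a set of measure at most $2s$.
Integrating over $y\in(0,1)$ gives
$\frac12\int|f(x)-f(x-s)|\,\mathrm{d}x\le s$. Take $s=h/\eta$.
\end{proof}

\section{Necessity of the Hypotheses}\label{app:examples}

The examples in this appendix play no part in the proof. They show that our
reading of the hypotheses of BRS does not weaken their theorem.

\begin{example}[Averaged domination is not enough]\label{ex:mean}
Let $\Theta=\{j2^{-T}:0\le j<2^T\}$. For $z=(k,y)\in\{1,\dots,T\}\times\{0,1\}$,
let $\ell(\theta,z)$ be $1$ if the $k$th binary digit of $\theta$ differs from
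$y$, and $0$ otherwise. Let $\cM$ consist of the laws under which $k$ is fixed
and $y$ is a fair bit. Every $\theta$ has mean loss $1/2$, so the averaged form
of \eqref{eq:dom} holds with $\rho=|\theta-\theta'|$. Here $\alpha=\beta=1$ and
$\bracknum(\Theta,\rho,1/T)\le T$. If the adversary takes $k=t$ in round $t$,
then some $\theta$ has zero loss and the expected regret is $T/2$.
\end{example}

\begin{example}[The current action must be hidden]\label{ex:adaptive}
Let $\Theta=\cZ=\{0,1\}$, $\ell(\theta,z)=|\theta-z|$, and
$\rho=|\theta-\theta'|$, with $\cM$ unrestricted. An adversary who sees the
first action of an epoch can play $z_t=1-\thetatil_\tau$ for the rest of it. The
regret is then at least $T/2-\lceil T/n\rceil$.
\end{example}

\begin{example}[The constant in $\eta=\Omega(n^2)$]\label{ex:sharp}
Fix $\beta\in(0,1]$, an even integer $k\ge2$, and $1\le\alpha\le k^\beta$. Put
$r=1/k$, $a=\alpha r^\beta\le1$, $\Theta=\{0,r,2r,\dots,1\}$, and
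$\rho=\alpha|\theta-\theta'|^\beta$. The contexts are the functions
$z:\Theta\to[0,1]$ for which $\ell(\theta,z)=z(\theta)$ satisfies
\eqref{eq:dom}, and $\cM$ is unrestricted. Take $N=k+1$, any $n$, and
$\eta=2na/r^2$. The last term of \eqref{eq:main} is then $8Ta$.

During the first $\lceil\eta/n\rceil$ epochs, the adversary plays a fixed
multiple $b\theta^2/2$, with $b\le1$ chosen so that the cumulative loss reaches
$\eta\theta^2/2$. After that it plays pairs of epochs. The first epoch of a pair
charges $a$ per round to the odd multiples of $r$, and the second charges $a$
per round to the even multiples.

At the start of a pair, the perturbed objective is $\frac\eta2(\theta-\xi)^2$
plus a constant. The leader is the grid point nearest to $\xi$, which is odd
with probability at least $1/(2e)$. One epoch later the odd points carry an
extra loss $na=\eta r^2/2$, so the leader is almost surely even. Each pair thus
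costs the learner at least $na/(2e)$ more than it costs $\theta=0$, in
expectation. Hence $\ee[\reg_T]\ge Ta/(8e)$ whenever $T\ge2(\eta+n)$ is the end
of a pair, and the last term of \eqref{eq:main} is sharp up to a constant.

Now let $u=\alpha^2n^2/(\eta\log N)$, which is at most $na/(2\log N)$, and take
also $T\ge u\eta/a$. The expression inside $\cO(\cdot)$ in \eqref{eq:brs} is
then at most
\[
Ta\left(\frac1u+\frac1{2u}+(4u)^{-\frac{\beta}{4-2\beta}}\right).
\]
So \eqref{eq:brs} fails along any sequence of these instances with $u\to\infty$,
whereas Corollary~\ref{cor:brs} establishes it whenever $u$ is bounded. One can
let $u$ grow arbitrarily slowly with $k$ while $T$ stays polynomial in $k$, so
the same conclusion holds with $\log(TN)$ in place of $\log N$.
\end{example}

\end{document}
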